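# Almost-Sure Nash Equilibria with Unobserved Actions: The Parameter Regions Are Exactly the Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic rational verification framework of Gutierrez et al. (2021), each player of a finite concurrent stochastic game wants an LTL goal to hold almost surely. Strategies see states but not actions, and may use infinite memory. One asks whether an LTL property holds almost surely in some Nash equilibrium (E-Nash) or in all of them (A-Nash). It is natural to expect the answer to depend only on which transitions are possible. We show that it also depends on their probabilities, and determine exactly how. Let the transition probabilities be polynomials over $\mathbb Q$ in parameters $\theta\in(0,1)^d$, with fixed supports. The sets of parameter values on which E-Nash can hold are precisely the semialgebraic sets defined over $\mathbb Q$, and likewise for A-Nash. Every such set arises with two players and reachability formulae. The converse is effective, and holds for any number of players and all LTL goals. We also show that E-Nash is $\exists\mathbb R$-hard for two players and fixed reachability formulae.

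## 1 Introduction

*Rational verification* asks what a multi-agent system will do when the strategies of its agents are in equilibrium. Gutierrez, Hammond, Lin, Najib and Wooldridge (2021) extended it to *concurrent stochastic games* (CSGs). In their model a player is satisfied when her LTL goal holds with probability one, and dissatisfied otherwise. The central problem, E-Nash, is this: *given a game and an LTL formula $\varphi$, is there a Nash equilibrium in which $\varphi$ holds with probability one?* A-Nash asks the same of every Nash equilibrium.

An attraction of such *qualitative* questions is that they usually need no accurate numerical model. In finite Markov decision processes (MDPs) and zero-sum concurrent games, almost-sure winning depends only on the supports of the transition distributions (Courcoubetis and Yannakakis 1995; de Alfaro and Henzinger 2000). Accordingly, the running example of Gutierrez et al. has a channel whose loss probability is never specified, and their E-Nash algorithm uses only supports.

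We ask whether the probabilities can really be left unspecified. *If the possible transitions are fixed and their probabilities vary, for which sets of values can a rational verification query be true?* The following theorem gives a complete answer for their model, in which strategies are arbitrary functions of the sequence of states visited.

**Theorem 1.** *For $S\subseteq(0,1)^d$, the following are equivalent.*

1. *$S$ is semialgebraic over $\mathbb Q$.*
2. *For some parametric CSG with fixed supports and some LTL formula, $S$ is the set of parameter values at which E-Nash holds.*
3. *The same is true with A-Nash in place of E-Nash.*

Thus a desirable equilibrium may exist only when a parameter differs from $1/2$, only when it equals $1/2$, or only when it equals $1/\sqrt2$. Two players and reachability formulae suffice for all these behaviours. The reason is that an equilibrium may have to detect deviations statistically, and whether a suitable test exists is a numerical matter. In the other direction, no number of players and no LTL goals can produce a transcendental threshold or infinitely many isolated values.

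Our constructions also show that E-Nash is hard for the existential theory of the reals, $\exists\mathbb R$, even for fixed formulae. The simplest of them has four states, and shows that no algorithm using only supports decides E-Nash. In particular, Algorithm 2 of Gutierrez et al. is incorrect for their model.

**Structure of the paper.** Section 2 fixes the model. Section 3 realises every semialgebraic set and proves the hardness result. Section 4 shows that no other sets occur. Section 5 discusses special cases and earlier work.

## 2 Preliminaries

We write $\mathsf D(X)$ for the set of probability distributions on a finite set $X$.

**Concurrent stochastic games.** A CSG has players $\mathrm N=\{1,\dots,n\}$ and a finite set $\mathrm{St}$ of states, labelled with atomic propositions, with initial state $s^0$. In each state $s$, each player has a finite non-empty set of actions, and an action profile $\vec a$ determines a successor distribution $\mathsf{tr}(s,\vec a)\in\mathsf D(\mathrm{St})$. Player $i$ has an LTL goal $\gamma_i$.

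A *history* is a non-empty finite sequence of states. A *strategy* maps each history to a distribution over the player's actions at its last state. Players randomise independently. For a profile $\vec\sigma$ and a history $h$, the *residual profile* $\vec\sigma^h$ starts in the last state of $h$ and plays as $\vec\sigma$ does after $h$.

We write $\vec\sigma\models\mathsf{AS}(\varphi)$ if $\varphi$ holds with probability one under $\vec\sigma$. A profile is a *Nash equilibrium* if, for all players $i$ and strategies $\tau$,
$$(\vec\sigma_{-i},\tau)\models\mathsf{AS}(\gamma_i)\quad\text{implies}\quad\vec\sigma\models\mathsf{AS}(\gamma_i).$$

> **E-Nash** (respectively **A-Nash**)
> *Given:* a game $\mathcal G$ and an LTL formula $\varphi$.
> *Question:* does some (respectively every) Nash equilibrium satisfy $\mathsf{AS}(\varphi)$?

Gutierrez et al. take all probabilities to be rational, whereas we allow real ones. This changes no answer for their games. Indeed, replace the mixed actions of round $k\ge0$ by rational ones, changing each probability by a factor within $1\pm2^{-k-1}$. Whatever the other players do, this preserves null sets.

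**Parametric games.** In a *parametric CSG*, the transition probabilities are polynomials over $\mathbb Q$ in $\theta=(\theta_1,\dots,\theta_d)$. For every $\theta\in(0,1)^d$ they must form distributions, whose supports do not depend on $\theta$. We write $\mathrm E(\mathcal G,\varphi)$ and $\mathrm A(\mathcal G,\varphi)$ for the sets of $\theta$ at which E-Nash and A-Nash hold.

**Semialgebraic sets.** For finite sets $P,Q$ of polynomials over $\mathbb Q$, let
$$S(P,Q)=\{\theta\in(0,1)^d: f(\theta)>0\text{ for all }f\in P,\ \ f(\theta)\ge0\text{ for all }f\in Q\}.$$
A subset of $(0,1)^d$ is *semialgebraic* (always over $\mathbb Q$) if it is a finite union of such sets. By the Tarski–Seidenberg theorem, these are, effectively, the subsets that are first-order definable without parameters in the ordered field of reals. Sentences with a bounded number of quantifier alternations can be decided in PSPACE (Renegar 1992).

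**Parity conditions.** Every LTL formula is recognised by a deterministic parity automaton, which accepts when the least priority seen infinitely often is even. We use two further standard facts.

- In a finite MDP, whether an $\omega$-regular condition can be satisfied almost surely depends only on the supports, and pure strategies suffice (Courcoubetis and Yannakakis 1995).
- Turn-based, non-stochastic parity games with finitely many priorities are determined on arbitrary graphs. The winning region is the nested fixed point $\nu Z_0\,\mu Z_1\cdots$ of the controllable predecessor operator (Emerson and Jutla 1991; Walukiewicz 2002).

## 3 Every Semialgebraic Set Occurs

### 3.1 Inspection Games

Our constructions use variants of the Big Match (Blackwell and Ferguson 1968) in which actions are seen only through noisy signals. An inspector must eventually accept an item from a supplier, who would like to be cheating at that moment.

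**Definition 1.** The states of an *inspection game* are a set $\Sigma$ of *signals*, one of them initial, and two sinks, $\mathit{ok}$ and $\mathit{fraud}$. Player 1, the inspector, plays $\mathit{stop}$ or a *waiting action* $a\in A$. Player 2, the supplier, plays $\mathit{honest}$ or a *cheating action* $b\in B$. At every signal the transitions are as follows.

| | $\mathit{honest}$ | $b\in B$ |
|---|---|---|
| $\mathit{stop}$ | $\mathit{ok}$ | $\mathit{fraud}$ |
| $a\in A$ | $p_a\in\mathsf D(\Sigma)$ | $q_{a,b}\in\mathsf D(\Sigma\cup\{\mathit{fraud}\})$ |

The sink $\mathit{ok}$ is labelled $\{\mathit{ok},\mathit{win}_1\}$, the sink $\mathit{fraud}$ is labelled $\{\mathit{win}_2\}$, and signals are unlabelled. The goals are $\gamma_i=\mathbf F\,\mathit{win}_i$. The game is *enforceable* if E-Nash holds for $\mathbf F\,\mathit{ok}$.

Equivalently, the game is enforceable if some profile $\vec\sigma$ reaches $\mathit{ok}$ almost surely, and no reply to $\sigma_1$ reaches $\mathit{fraud}$ almost surely. For $x\in\mathsf D(A)$, put $p_x=\sum_a x(a)p_a$ and $q_{x,b}=\sum_a x(a)q_{a,b}$.

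Our first lemma builds an equilibrium from a sequential test in the style of Wald (1945).

**Lemma 1.** *Suppose that for every integer $k\ge1$ there are $x\in\mathsf D(A)$ and $r:\Sigma\to(0,\infty)$ such that*
$$\sum_{t\in\Sigma}\frac{p_x(t)}{r(t)}<1,\qquad \sum_{t\in\Sigma}q_{x,b}(t)\,r(t)+k\,q_{x,b}(\mathit{fraud})\le1\quad\text{for all }b\in B.$$
*Then the game is enforceable.*

*Proof.* The supplier always plays $\mathit{honest}$. The inspector keeps a score $u$, initially $1/2$, and stops if $u\ge1$. If $u<1$ in round $m\ge0$, she takes the pair $(x,r)$ for $k=\lceil1/u\rceil$. She stops with probability $2^{-m-3}$, which we call a *spot check*, and otherwise waits according to $x$. On signal $t$ she multiplies $u$ by $r(t)$.

Under this profile the process $1/u$, set to $0$ after stopping, is a non-negative supermartingale. Almost surely it is bounded and its conditional expected decrements have a finite sum. On a play that never stops we have $1/u>1$ throughout. If $1/u$ is also bounded, only finitely many values of $k$ occur, so the first inequality bounds these decrements away from zero. Such plays are therefore null, and $\mathit{ok}$ is reached almost surely.

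Now consider a deviation by the supplier. If it plays $\mathit{honest}$ with positive probability at a history in $\Sigma^+$ of positive probability, then $\mathit{ok}$ is reached with positive probability, and the deviation fails. So assume that it always cheats.

Let $U$ equal $u$ while the play is in $\Sigma$. Freeze $U$ at $0$ after a spot check, and at $1$ when $\mathit{fraud}$ is reached in any other way. Since $ku\ge1$, the second inequality makes $U$ a supermartingale. Hence $U$ is frozen at $1$ with probability at most $1/2$. A spot check occurs with probability at most $1/4$, so $\mathit{fraud}$ has probability at most $3/4$. ∎

The second lemma says that the supplier succeeds if she can always either imitate honesty or gamble on an immediate win.

**Lemma 2.** *Suppose there is $c\in(0,1]$ such that every $x\in\mathsf D(A)$ satisfies one of the following:*

1. *$p_x$ is a convex combination of the distributions $q_{x,b}$;*
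2. *$q_{x,b}(\mathit{fraud})\ge c$ for some $b$, and each of the distributions $p_x$ and $q_{x,b'}$ $(b'\in B)$ that gives $\mathit{fraud}$ probability zero has support $\Sigma$.*

*Then the game is not enforceable.*

*Proof.* Let $\vec\sigma$ reach $\mathit{ok}$ almost surely. Call a history in $\Sigma^+$ *regular* if it has positive probability under $\vec\sigma$. At a regular history, let $x$ be the inspector's mixed action conditioned on waiting, chosen arbitrarily if she surely stops.

Define a deviation $\tau$ as follows. If $x$ satisfies (1), play as $\sigma_2$ does, with $\mathit{honest}$ replaced by the given mixture of cheating actions. Otherwise play the action $b$ from (2).

A step of the first kind gives each signal the same probability as $\vec\sigma$ does. At a step of the second kind, $\vec\sigma$ gives $\mathit{fraud}$ probability zero. So either the inspector surely stops, or $\vec\sigma$ gives every signal positive probability. Consequently $\tau$ produces only regular histories until a sink is reached. It never reaches $\mathit{ok}$, because it always cheats.

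Each step of the second kind reaches $\mathit{fraud}$ with probability at least $c$. Plays that stay in $\Sigma$ and have infinitely many such steps are thus null. From any regular history, the probability of staying in $\Sigma$ forever using only steps of the first kind is the same as under $\vec\sigma$, namely zero. There are countably many histories, so $\tau$ reaches $\mathit{fraud}$ almost surely. ∎

**Example 1.** Take two signals, one waiting action and one cheating action, with $p=(1/2,1/2)$ and $q=(\theta,1-\theta)$. If $\theta=1/2$, Lemma 2 applies. If $\theta\ne1/2$, put $r(t)=\sqrt{p(t)/q(t)}$. Both left-hand sides in Lemma 1 then equal $\sum_t\sqrt{p(t)q(t)}<1$. Hence, for this four-state game,
$$\mathrm E(\mathcal G,\mathbf F\,\mathit{ok})=(0,1)\setminus\{1/2\}.$$

### 3.2 Encoding Polynomial Inequalities

We first turn polynomial inequalities into a linear system. Its unknowns will be the coefficients of the inspector's test statistic. Inequalities between vectors are read entrywise.

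**Lemma 3.** *From $P$ and $Q$ one can construct a matrix $M(\theta,\varepsilon)$ whose entries are affine functions over $\mathbb Q$, bounded in absolute value by $1/2$ on $[0,1]^{d+1}$, such that the following hold for every $\theta\in[0,1]^d$.*

(a) *If $\varepsilon\in[0,1]$ and $M(\theta,\varepsilon)\lambda>0$ for some real vector $\lambda$, then $f(\theta)>0$ for all $f\in P$, and $f(\theta)+\varepsilon>0$ for all $f\in Q$.*

(b) *Suppose $f(\theta)>0$ for all $f\in P$ and $f(\theta)\ge0$ for all $f\in Q$. Then there is $\kappa>0$ such that, for every sufficiently small $\varepsilon>0$, some $\lambda$ with entries in $[-1,1]$ satisfies $M(\theta,\varepsilon)\lambda\ge\kappa\varepsilon$.*

*If $Q=\varnothing$, then $M$ does not depend on $\varepsilon$. For polynomials of bounded degree the construction takes polynomial time.*

*Proof.* Consider the monomials $w$ that divide a monomial occurring in $P\cup Q$. For each non-constant $w$, fix a factorisation $w=\theta_iw'$ and introduce unknowns $\lambda_w^-$ and $\lambda_w^+$. For the constant monomial, both symbols denote one further unknown $\lambda_0$. For $f=\sum_wc_ww$, put
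$$[f]=\sum_{c_w>0}c_w\lambda_w^-+\sum_{c_w<0}c_w\lambda_w^+.$$
Up to a small positive rational factor, the rows of $M$ are the linear forms
$$\lambda_0,\qquad \lambda_w^+-\theta_i\lambda_{w'}^+,\qquad \theta_i\lambda_{w'}^--\lambda_w^-,\qquad [f]\ \ (f\in P),\qquad [f]+\varepsilon\lambda_0\ \ (f\in Q).$$

If all these forms are positive, induction on the degree gives $\lambda_w^-\le\lambda_0w(\theta)\le\lambda_w^+$. Hence $[f]\le\lambda_0f(\theta)$, which proves (a).

For (b), choose $\eta\in(0,1/2]$ with $\eta\sum_w|c_w|\deg w\le1/2$ for every polynomial in $P\cup Q$. Put $\lambda_0=1$ and $\lambda_w^\pm=w(\theta)\pm\eta\varepsilon\deg w$. The forms of the second and third kinds are at least $\eta\varepsilon$, and $[f]\ge f(\theta)-\varepsilon/2$. So every form is at least $\eta\varepsilon$ when $\varepsilon$ is small. The vector $\lambda$ is bounded independently of $\varepsilon\le1$, and rescaling it proves (b). ∎

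Weak inequalities need the slack $\varepsilon$ to be positive but arbitrarily small. We let the inspector choose it, and make larger values expose her to a larger risk of fraud.

**Proposition 1.** *For all $P$ and $Q$ there is a parametric inspection game, with transition probabilities affine in $\theta$, that is enforceable exactly when $\theta\in S(P,Q)$.*

*Proof.* Let $M$ be given by Lemma 3, with $\ell$ columns. For each column $v$ there are two *ordinary* signals, $(v,+)$ and $(v,-)$. There is one further signal, $\mathit{alarm}$. Let $\mu$ be uniform on the ordinary signals. For each row $b$, define a distribution on them by
$$\nu_{b,\varepsilon}(v,\pm)=\frac{1\mp M(\theta,\varepsilon)_{b,v}}{2\ell}.$$
A vector $\lambda$ defines a statistic $\psi(v,\pm)=\pm\lambda_v$, which satisfies
$$\mathbb E_\mu\psi=0,\qquad \mathbb E_{\nu_{b,\varepsilon}}\psi=-\frac{(M(\theta,\varepsilon)\lambda)_b}{\ell}.\tag{1}$$

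The cheating actions are the rows of $M$ and one further action $b^*$. The waiting actions are $a_0$ and $a_1$. Identifying a state with its point mass, the transitions are as follows.

| | $\mathit{honest}$ | row $b$ | $b^*$ |
|---|---|---|---|
| $a_0$ | $\mu$ | $\nu_{b,0}$ | $\mathit{alarm}$ |
| $a_1$ | $\frac12\mu+\frac12\mathit{alarm}$ | $\frac12\nu_{b,1}+\frac12\mathit{alarm}$ | $\mathit{fraud}$ |

The supports do not depend on $\theta$. For $x\in\mathsf D(A)$, write $x(a_1)=2\pi$ and $\varepsilon=\pi/(1-\pi)$, so that $\pi\le\varepsilon\le2\pi\le1$. Since $M$ is affine,
$$\begin{aligned}
p_x&=(1-\pi)\,\mu+\pi\,\mathit{alarm},\\
q_{x,b}&=(1-\pi)\,\nu_{b,\varepsilon}+\pi\,\mathit{alarm},\\
q_{x,b^*}&=(1-2\pi)\,\mathit{alarm}+2\pi\,\mathit{fraud}.
\end{aligned}$$

*Suppose $\theta\notin S(P,Q)$.* By Lemma 3(a), there is $c\in(0,1)$ such that $M(\theta,\varepsilon)\lambda>0$ has no solution when $0\le\varepsilon\le c$. For these $\varepsilon$, Gordan's theorem of the alternative gives a convex combination of the rows that equals zero. The same combination of the $q_{x,b}$ equals $p_x$. For $\varepsilon>c$, we have $q_{x,b^*}(\mathit{fraud})>c$, and all the other distributions have support $\Sigma$. By Lemma 2, the game is not enforceable.

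*Suppose $\theta\in S(P,Q)$.* By Lemma 3(b) and (1), there is $\kappa>0$ such that, for every small $\pi>0$, some statistic $\psi$ satisfies
$$|\psi|\le1,\qquad \mathbb E_\mu\psi=0,\qquad \mathbb E_{\nu_{b,\varepsilon}}\psi\le-\kappa\pi\quad\text{for every row }b.$$
Fix $k$. We verify the hypothesis of Lemma 1 for small $\pi$. Put
$$s=\frac{\kappa\pi}{8},\qquad m=\frac{4s^2+2k\pi^2}{1-\pi}=O(\pi^2).$$
Let $r=1+\xi$, where $\xi=s\psi+m$ on ordinary signals and $\xi(\mathit{alarm})=-2k\pi$. Then $\mathbb E_{p_x}\xi=4s^2$, and $|\xi|\le1/2$ for small $\pi$.

For a row $b$, the required inequality follows from
$$\mathbb E_{q_{x,b}}\xi=4s^2+(1-\pi)\,s\,\mathbb E_{\nu_{b,\varepsilon}}\psi\le4s^2-s\kappa\pi/2=0.$$
For $b^*$, its left-hand side is
$$(1-2\pi)(1-2k\pi)+2k\pi=1-2\pi+4k\pi^2\le1.$$
Finally, $\mathbb E_{p_x}\xi^2\le(s+m)^2+4k^2\pi^3=s^2+O(\pi^3)$. Since $1/(1+\xi)\le1-\xi+2\xi^2$, we obtain
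$$\mathbb E_{p_x}[1/r]\le1-2s^2+O(\pi^3)<1.$$
By Lemma 1, the game is enforceable. ∎

**Theorem 2.** *For every semialgebraic $S\subseteq(0,1)^d$ there is a two-player parametric CSG $\mathcal G$, with affine transition probabilities and goals $\gamma_i=\mathbf F\,\mathit{win}_i$, such that*
$$\mathrm E(\mathcal G,\mathbf F\,\mathit{ok})=S,\qquad \mathrm A(\mathcal G,\mathbf F\,\mathit{win}_2)=(0,1)^d\setminus S.$$

*Proof.* Write $S$ as a finite union of sets $S(P,Q)$, and take disjoint inspection games for them. In a new initial state, the inspector either enters one of these games or moves to a sink $\mathit{out}$, labelled $\{\mathit{win}_1,\mathit{win}_2\}$.

If $\theta\in S$, she enters an enforceable game and the players follow its equilibrium. This is a Nash equilibrium that satisfies $\mathsf{AS}(\mathbf F\,\mathit{ok})$ and violates $\mathsf{AS}(\mathbf F\,\mathit{win}_2)$.

Now let $\theta\notin S$, and consider any Nash equilibrium. The inspector wins almost surely, since she could move to $\mathit{out}$. So $\mathit{ok}$ is reached almost surely in each game that she enters with positive probability. None of these games is enforceable, so in each of them the supplier has an almost-surely winning reply. Together these replies achieve $\mathsf{AS}(\gamma_2)$. Hence the equilibrium itself satisfies $\mathsf{AS}(\mathbf F\,\mathit{win}_2)$, and therefore violates $\mathsf{AS}(\mathbf F\,\mathit{ok})$. ∎

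### 3.3 Hardness

Letting the inspector choose $\theta$ through her mixed action gives a lower bound for ordinary games.

**Theorem 3.** *For two-player CSGs with rational transition probabilities and the fixed goals $\gamma_i=\mathbf F\,\mathit{win}_i$, E-Nash for $\mathbf F\,\mathit{ok}$ is $\exists\mathbb R$-hard. So is the complement of A-Nash for $\mathbf F\,\mathit{win}_2$.*

*Proof.* It is $\exists\mathbb R$-complete to decide whether there are points in the plane with a prescribed strict orientation for every triple (Mnëv 1988; see Matoušek 2014). This is a system $P$ of strict quadratic inequalities. By translating and scaling the points, any solution can be moved into the simplex $\{\theta\ge0:\sum_i\theta_i\le1\}$.

Apply Lemma 3 with $Q=\varnothing$. Use the ordinary signals and the distributions $\mu$ and $\nu_b$ from Proposition 1, which now do not depend on $\varepsilon$. The cheating actions are the rows of $M$, and the waiting actions are $a_0,\dots,a_d$. Put $p_{a_i}=\mu$. Let $q_{a_i,b}$ be $\nu_b$ evaluated at the $i$th unit vector, or at $0$ when $i=0$. This game is constructed in polynomial time. Since $M$ is affine, $q_{x,b}$ is $\nu_b$ evaluated at $\theta=(x(a_1),\dots,x(a_d))$.

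If $P$ has no solution, Lemma 3(a) and Gordan's theorem give case (1) of Lemma 2 for every $x$.

If $P$ has a solution, Lemma 3(b) and (1) give $x$, $\kappa>0$ and $\psi$ with $|\psi|\le1$, $\mathbb E_\mu\psi=0$ and $\mathbb E_{q_{x,b}}\psi\le-\kappa$ for all $b$. For small $s>0$, the function $r=1+s\psi+4s^2$ satisfies
$$\mathbb E_{q_{x,b}}r\le1-s\kappa+4s^2\le1,\qquad \mathbb E_\mu[1/r]\le1-4s^2+2(s+4s^2)^2<1.$$
Waiting never leads to $\mathit{fraud}$, so Lemma 1 applies.

Thus the game is enforceable exactly when $P$ is solvable. For A-Nash, add the initial choice from Theorem 2. ∎

## 4 Only Semialgebraic Sets Occur

We now allow any number of players and arbitrary LTL formulae. An equilibrium may involve infinitely many different mixed actions, so we cannot quantify over it in the theory of the reals. Instead, we characterise equilibria by certain infinite trees. We then reduce the existence of such a tree to a non-stochastic game with *one* real counter, whose winning region is definable.

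### 4.1 Tasks and Certificates

Fix $\theta$. After taking the product with deterministic parity automata, we may assume that $\varphi$ and all $\gamma_i$ are parity conditions on $\mathrm{St}$. In particular, they are prefix-independent. Let $\Phi$ be a conjunction of some of them.

A *task* is an element of $\{0\}\cup\mathrm N$. From a given state, a profile $\vec\sigma$ *fulfils task $0$* if it satisfies $\mathsf{AS}(\Phi)$. It *fulfils task $j\in\mathrm N$* if player $j$ cannot achieve $\mathsf{AS}(\gamma_j)$ against $\vec\sigma_{-j}$. Let $\mathrm{Win}(K)$ be the set of states from which a single profile fulfils all tasks in $K$.

By the definition of equilibrium, E-Nash holds if and only if, for some $W\subseteq\mathrm N$,
$$s^0\in\mathrm{Win}\big(\{0\}\cup(\mathrm N\setminus W)\big),\qquad\text{where }\Phi=\varphi\wedge\bigwedge_{i\in W}\gamma_i.\tag{2}$$
For A-Nash, add a player $*$ with one action and goal $\varphi$. Then A-Nash fails if and only if, for some set $W$ of the original players $\mathrm N$,
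$$s^0\in\mathrm{Win}\big(\{0,*\}\cup(\mathrm N\setminus W)\big),\qquad\text{where }\Phi=\bigwedge_{i\in W}\gamma_i.\tag{3}$$

We determine $\mathrm{Win}(K)$ by induction on $|K|$. Clearly $\mathrm{Win}(\varnothing)=\mathrm{St}$. Since pure strategies suffice in MDPs, $\mathrm{Win}(\{0\})$ is the almost-sure winning region of the MDP in which all players act as one. It does not depend on $\theta$.

Now fix $K$ with $L=K\setminus\{0\}\ne\varnothing$, and a set $Y\subseteq\mathrm{Win}(K)$ of states already found. The remaining states of $\mathrm{Win}(K)$ lie in
$$X=\{t\notin Y: t\in\mathrm{Win}(K\setminus\{j\})\text{ for every }j\in L\}.$$
A *label* for a state $t$ is a set of tasks already known to be achievable there. Formally, it is a set $J\subsetneq K$ with $t\in\mathrm{Win}(J)$, or $K$ itself if $t\in Y$.

**Definition 2.** A *plan* at $s\in X$ consists of a mixed action for each player, a set $C\subseteq X$ of *continuing* states, and a label $J_t$ for each *exit* $t\in\mathrm{St}\setminus C$. Let $p$ be the resulting successor distribution, and let $q_{j,b}$ be the successor distribution when player $j$ alone switches to action $b$. If $0\in K$, we require that $0\in J_t$ for every exit with $p(t)>0$.

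An action $b$ of $j\in L$ is *allowed* if $q_{j,b}(t)=0$ for every exit $t$ with $j\in J_t$.

A deviator who needs probability one can use only allowed actions. A *plan tree* is a rooted tree of histories in which each node $h$ carries a plan at its last state and has the children $ht$ for $t\in C$. Its *root state* is the last state of its root.

**Definition 3.** A *certificate* is a plan tree $T$, with bounded functions $f_j:T\to(0,\infty)$ for $j\in L$, such that:

- **(C1)** $f_j(h)\le\sum_{t\in C}q_{j,b}(t)f_j(ht)$ for every node $h$, every $j\in L$ and every action $b$ of $j$ allowed at $h$;
- **(C2)** every infinite branch violates $\gamma_j$ for every $j\in L$;
- **(C3)** if $0\in K$, then from every node, following the distributions $p$, the infinite branches that violate $\Phi$ have probability zero.

The next lemma is an instance of Martin's (1998) argument for Blackwell games. We include its proof.

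**Lemma 4.** *Let $T$ be a plan tree and let $j\in L$. One of the following holds.*

1. *Against the other players' mixed actions in $T$, player $j$ has a strategy from the root that uses only allowed actions, and that almost surely leaves $T$ or satisfies $\gamma_j$.*
2. *There are a subtree $T'$, rooted at some node of $T$, and a function $f:T'\to(0,1]$ with these properties: every infinite branch of $T'$ violates $\gamma_j$, and $f(h)\le\sum_{t:\,ht\in T'}q_{j,b}(t)f(ht)$ for every $h\in T'$ and every allowed $b$.*

*Proof.* Consider a game on positions $(h,v)\in T\times(0,1]$. Proposer chooses numbers $v_t\in[0,1]$, for $t\in C$, such that $\sum_{t\in C}q_{j,b}(t)v_t\ge v$ for every allowed $b$. Responder chooses $t$ with $v_t>0$, and play moves to $(ht,v_t)$. A player who cannot move loses. Proposer wins an infinite play if it violates $\gamma_j$. This is a parity game, so it is determined.

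If Proposer wins from some position $(h,1/8)$, the positions reached under a winning strategy give $T'$ and $f$ as in (2).

Otherwise Responder wins from every $(h,1/8)$. Player $j$ then simulates a play in which Responder follows a winning strategy, starting at the root with $v=1/8$. At the current position $(h,v)$, let $w_t$ be the infimum of $v_t$ over the legal proposals that Responder would answer with $t$. Put $w_t=1$ if there are none.

Some allowed $b$ satisfies $\sum_{t\in C}q_{j,b}(t)w_t\le v$. If not, the proposal $v_t=\max(w_t-\eta,0)$ would be legal for small $\eta>0$. Responder's answer $t$ would then satisfy $w_t\le v_t=w_t-\eta$, which is impossible.

Player $j$ plays this action $b$. Suppose that, in round $m\ge0$ of the simulation, the next state is $t\in C$. If $w_t<1$, she extends the simulation by a proposal that is answered with $t$ and has $v_t\le w_t+2^{-m-4}$. If $w_t=1$, she abandons the simulation and starts a new one at $(ht,1/8)$.

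Within one simulation, freeze $v$ at $0$ on leaving $T$ and at $1$ on abandonment. Its expectation starts at $1/8$ and increases by at most $1/8$ in total. So each simulation is abandoned with probability at most $1/4$, and almost surely some simulation is never abandoned. The play then either leaves $T$ or is won by Responder, in which case it satisfies $\gamma_j$. ∎

**Proposition 2.** *The root state of every certificate belongs to $\mathrm{Win}(K)\setminus Y$. If $Y\ne\mathrm{Win}(K)$, then a certificate exists.*

*Proof.* Given a certificate, the players follow its plans. At an exit $t$ they switch to a profile that fulfils $J_t$ from $t$. If $0\in K$, task $0$ is fulfilled, by (C3) and the requirement on labels.

Consider a deviation by $j\in L$. If it reaches, with positive probability, an exit whose label contains $j$, it does not achieve $\mathsf{AS}(\gamma_j)$. Otherwise it almost surely uses only allowed actions in $T$. Then $f_j$, set to $0$ after an exit, is a bounded submartingale. The play therefore stays in $T$ forever with probability at least $f_j(\mathrm{root})/\sup f_j>0$, and the deviation fails by (C2). The root state lies in $X$, hence outside $Y$. This proves the first claim.

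For the second, let $\vec\sigma$ fulfil $K$ from some $s\notin Y$. For a history $h$ starting at $s$, let $J(h)$ be the set of tasks in $K$ fulfilled by $\vec\sigma^h$. Let $T$ consist of the histories all of whose prefixes $g$ satisfy $J(g)=K$ and end outside $Y$. These histories end in $X$. Give node $h$ the mixed actions $\vec\sigma(h)$, and label each of its exits $t$ by $J(ht)$. An almost-sure property persists along transitions of positive probability, so this is a plan tree. It satisfies (C3).

We prune $T$ once for each player in $L$, maintaining two invariants.

- For each processed player, (C1) and (C2) hold, with a function bounded by $1$.
- For each unprocessed player $j$, if the label of an exit $t$ at a node $h$ omits $j$, then $\vec\sigma^{ht}$ fails task $j$.

Apply Lemma 4 to an unprocessed player $j$. In alternative (1), she leaves the tree only through exits whose labels omit $j$. By the second invariant, she can win almost surely after each of them. She can thus achieve $\mathsf{AS}(\gamma_j)$ against the residual profile at the root. This is impossible, since that profile fulfils $K$.

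So alternative (2) holds. Pass to $T'$ and put $f_j=f$. Turn each removed child of a remaining node into an exit labelled $K\setminus\{j\}$. This is a valid label because the child ends in $X$, and it contains $0$ if $K$ does.

The allowed actions of $j$ are unchanged, so (C1) and (C2) hold for her. The new labels contain every other player in $L$, so the second invariant persists. For the same reason, an action that is still allowed for a previously processed player gives probability zero to the removed children. Her inequalities (C1) therefore persist too. Conditions (C2) and (C3) pass to subtrees. Once every player has been processed, we have a certificate. ∎

### 4.2 Stakes and Challenges

Condition (C3) is the only one that refers to a measure. We replace it by a condition on individual plays. As in Ville's (1939) characterisation of null sets, a gambler bets along the tree. Here, however, an opponent may confiscate any bet after seeing its outcome. This lets the opponent keep the gambler's capital bounded, which we need in order to merge it with the functions $f_j$.

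The capital $y$ starts at $1$. At each node the gambler chooses a *stake*: a fraction $c\in[0,1)$ and a function $e:C\to[-1,\infty)$ with
$$\sum_{t\in C}p(t)\,(1+e(t))^2\le1.\tag{4}$$
Once the next state $t\in C$ is known, the opponent either *accepts*, multiplying $y$ by $1+c\,e(t)$, or *challenges*, multiplying $y$ by $1-c$.

**Lemma 5.** *Let $T$ be a plan tree.*

(a) *Suppose $0\in K$ and (C3) holds. For every $R'>0$, the gambler can keep $y>1/2$ and reach $y\ge R'$ on every infinite play that violates $\Phi$ and has finitely many challenges.*

(b) *There is a challenge rule, depending only on $y$, $c$ and $e(t)$, with the following properties against every gambler. The capital stays below $2$. From every node, following the distributions $p$, infinitely many challenges occur with probability zero.*

*Proof.* (a) Suppose the play has arrived at node $h$ just after the $k$th challenge, with $k=0$ at the root. Choose $\eta>0$ with $2^{-k-2}/\sqrt{2\eta}\ge R'$. By (C3) and outer regularity, there is a set $U$ of descendants of $h$ that is visited with probability at most $\eta$ from $h$, and that meets every infinite branch through $h$ violating $\Phi$.

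For a node $g$ extending $h$, let $G(g)$ be $\eta$ plus the probability of visiting $U$ when started at $g$. We take this probability to be $1$ if a prefix of $g$ lies in $U$. Then
$$G(h)\le2\eta,\qquad \sum_{t\in C}p(t)\,G(gt)\le G(g),$$
and $G$ eventually exceeds $1$ on every violating branch through $h$.

Until the next challenge, the gambler chooses at node $g$ the stake given by
$$cy=2^{-k-2}\sqrt{G(g)/G(h)},\qquad e(t)=\sqrt{G(gt)/G(g)}-1.$$
This satisfies (4). While stakes are accepted, the unstaked capital $y-cy$ stays equal to $1-\sum_{i=0}^k2^{-i-2}>1/2$. In particular $c<1$. A challenge removes only the staked amount. If there is no further challenge and the branch violates $\Phi$, the staked amount reaches $R'$.

(b) Put $\beta=cy/(2-y)$. The opponent challenges exactly when $\beta\ge1/4$ or $\beta e(t)\ge1/2$. A challenge multiplies $2-y$ by $1+\beta$, and an acceptance multiplies it by $1-\beta e(t)>1/2$. Hence $0<y<2$ throughout.

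Let $k$ be the number of challenges so far. Put $V=(5/4)^k/(2-y)$, and $V=0$ after an exit. We claim that $V$ is a supermartingale under $p$. If $\beta\ge1/4$, it does not increase at all.

Suppose $\beta<1/4$. Extend $e$ by $-1$ on exits, and write $u=\beta e(t)$. In one step, $V$ is multiplied by at most $1+u+2u^2$:

- on acceptance, $u<1/2$ and the factor is $1/(1-u)$;
- on a challenge, $u\ge1/2$ and the factor is at most $5/4$;
- on an exit, the factor is $0$.

By (4), $\mathbb E_p[e]\le-\mathbb E_p[e^2]/2$. The expected factor is therefore at most
$$1+(2\beta^2-\beta/2)\,\mathbb E_p[e^2]\le1.$$
This proves the claim. So $V$ is almost surely bounded, from any starting node. Inside the tree $V\ge(5/4)^k/2$, so almost surely there are finitely many challenges. ∎

### 4.3 A Game with One Counter

A certificate has one function for each player in $L$, and the gambler adds a further quantity. The main observation is that it suffices to record the single ratio $y/\prod_jf_j$.

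**Definition 4.** Let $R=2^{|L|+1}$ and $\delta\in(0,1)$. The game $\mathcal H_\delta(K,Y)$ is played by Builder and Spoiler on positions $(s,z)\in X\times(0,\infty)$. Builder wins at once if $z\ge R$, and loses at once if $z<\delta$. Otherwise a round is played.

1. Builder chooses a plan at $s$, a stake $(c,e)$, and functions $r_j:C\to(0,\infty)$ such that $\sum_{t\in C}q_{j,b}(t)r_j(t)\ge1$ for every $j\in L$ and every allowed $b$.
2. Spoiler chooses $t\in C$, and accepts or challenges. Accordingly, let $m=1+c\,e(t)$ or $m=1-c$.
3. Play moves to $\big(t,\ z\,m/\prod_{j\in L}r_j(t)\big)$.

A player who cannot move loses. Builder wins an infinite play if it violates every $\gamma_j$ with $j\in L$ and, when $0\in K$, also satisfies $\Phi$ or contains infinitely many challenges.

**Proposition 3.** *A state $s\in X$ is the root state of a certificate if and only if Builder wins $\mathcal H_\delta(K,Y)$ from $(s,1)$ for some $\delta\in(0,1)$.*

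*Proof.* From left to right, scale each $f_j$ to equal $1$ at the root. Let $D=\sup_h\prod_jf_j(h)$, which is finite and at least $1$, and put $\delta=1/(2D)$. Builder follows the plans of the certificate, with $r_j(t)=f_j(ht)/f_j(h)$. These choices are legal by (C1). If $0\in K$, she stakes as in Lemma 5(a) with $R'=RD$. Otherwise she takes $c=0$ and $e=0$.

At node $h$ the counter is $y/\prod_jf_j(h)\ge y/D>\delta$. An infinite play violates every $\gamma_j$ with $j\in L$, by (C2). If $0\in K$, it cannot violate $\Phi$ with finitely many challenges, because the counter would then have reached $R$. So Builder wins.

From right to left, unfold a winning strategy of Builder against all choices of $t$, with Spoiler using the rule of Lemma 5(b). Each history $h$ then determines the challenges, the capital $y(h)$, and the product $F_j(h)$ of the factors $r_j$ along it. Whenever a prospective child $ht$ has $F_j(ht)\le1/2$ for some $j$, choose one such $j$ and make $t$ an exit labelled $K\setminus\{j\}$.

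At every remaining node, all $F_j$ exceed $1/2$ and $y<2$. Hence the counter $z=y/\prod_jF_j$ is less than $R$. Since the strategy is winning, we have $z\ge\delta$, and the strategy prescribes a further move. The unfolding is thus a plan tree. Moreover $\prod_jF_j\le2/\delta$, so each $F_j$ is at most $2^{|L|}/\delta$. The functions
$$f_j=F_j-\tfrac12$$
are therefore positive and bounded.

To check (C1), let $C$ be the set chosen by Builder at $h$, and let $C'\subseteq C$ be what remains of it. Let $b$ be allowed for $j$ in the modified plan. Then $b$ was allowed in Builder's plan. Also, if $t\in C\setminus C'$ and $q_{j,b}(t)>0$, then the label of $t$ omits $j$, so $F_j(ht)\le1/2$. It follows that
$$\sum_{t\in C'}q_{j,b}(t)f_j(ht)\ \ge\ \sum_{t\in C}q_{j,b}(t)\big(F_j(ht)-\tfrac12\big)\ \ge\ F_j(h)-\tfrac12\ =\ f_j(h).$$

Every infinite branch is an infinite play won by Builder, which gives (C2). If $0\in K$, a branch that violates $\Phi$ has infinitely many challenges. The stakes restricted to $C'$ still satisfy (4), so Lemma 5(b) gives (C3). ∎

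By Propositions 2 and 3, Algorithm 1 computes all the sets $\mathrm{Win}(K)$.

> **Algorithm 1:** the sets $\mathrm{Win}(K)$
>
> 1. Set $\mathrm{Win}(\varnothing)=\mathrm{St}$, and compute $\mathrm{Win}(\{0\})$ in the underlying MDP.
> 2. For each $K$ containing a player, in order of increasing size:
>    - Set $Y=\varnothing$.
>    - While Builder wins $\mathcal H_\delta(K,Y)$ from $(s,1)$ for some $s\in X$ and $\delta\in(0,1)$, add $s$ to $Y$.
>    - Set $\mathrm{Win}(K)=Y$.

It remains to see how the test in the loop depends on $\theta$.

**Lemma 6.** *Fix $\Phi$, $K$, $Y$, $s$ and the sets used as $\mathrm{Win}(J)$ for $J\subsetneq K$. The set of $\theta$ for which Builder wins $\mathcal H_\delta(K,Y)$ from $(s,1)$ for some $\delta\in(0,1)$ is effectively semialgebraic.*

*Proof.* Take the product with a deterministic parity automaton for Builder's condition on infinite plays. This automaton reads the priorities of the states and the challenges. Positions now have the form $(v,z)$, where $v$ ranges over a finite set and has a priority $\alpha(v)\le k$. Builder's winning region is
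$$\nu Z_0\,\mu Z_1\cdots\ \mathrm{Pre}(Z_0,\dots,Z_k).$$
Here $(v,z)$ belongs to $\mathrm{Pre}(Z_0,\dots,Z_k)$ if $z\ge R$, or if $z\ge\delta$ and Builder has a move all of whose outcomes lie in $Z_{\alpha(v)}$.

The available moves do not depend on $z$, and each outcome multiplies $z$ by a positive number. So $\mathrm{Pre}$ preserves the property of being upward closed in $z$. Upward-closed sets are closed under arbitrary unions and intersections. By transfinite iteration, all the nested fixed points can therefore be evaluated in the lattice of upward-closed sets.

Such a set has, for each $v$, a fibre of the form $\varnothing$, $(a,\infty)$ or $[a,\infty)$. It is thus coded by a tuple of reals of fixed length, and inclusion is definable on codes. A move of Builder consists of finitely many reals and discrete choices, subject to Boolean combinations of polynomial conditions in these and $\theta$. Hence $\mathrm{Pre}$ is first-order definable on codes, uniformly in $\theta$ and $\delta$.

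If a monotone map $\Gamma$ is definable, then so is its least fixed point: it is the unique $Z$ such that
$$\Gamma(Z)=Z\ \wedge\ \forall Z'\,\big(\Gamma(Z')=Z'\rightarrow Z\subseteq Z'\big).$$
Greatest fixed points are dual. Applying this $k+1$ times defines the winning region. We then quantify $\delta$ existentially and eliminate quantifiers. ∎

**Theorem 4.** *For every parametric CSG $\mathcal G$ and every LTL formula $\varphi$, the sets $\mathrm E(\mathcal G,\varphi)$ and $\mathrm A(\mathcal G,\varphi)$ are semialgebraic, and descriptions of them can be computed.*

*Proof.* There are finitely many choices of the discrete data in Lemma 6, and each gives an effectively semialgebraic test on $\theta$. The outcomes of these tests determine the output of Algorithm 1. Hence each condition $s^0\in\mathrm{Win}(K)$ is a computable Boolean combination of them. Now apply (2) and (3). ∎

Semialgebraic sets are closed under complement, so Theorems 2 and 4 together prove Theorem 1.

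## 5 Discussion and Related Work

**Special cases.** For games with rational probabilities, Algorithm 1 decides E-Nash and A-Nash. If the goals and $\varphi$ are fixed, it makes polynomially many tests. Each is a sentence of polynomial size with a bounded number of quantifier alternations. The problems of Theorem 3 are therefore in PSPACE.

The dependence of E-Nash on $\theta$ is due entirely to infinite memory. A finite-memory profile induces a finite Markov chain, and a finite MDP for each deviator, whose supports do not depend on $\theta$. If it witnesses E-Nash for one value of $\theta$, it does so for all. Thus, whenever $\mathrm E(\mathcal G,\varphi)\ne(0,1)^d$, every witnessing equilibrium needs infinite memory.

**On rational verification.** The closest work is that of Gutierrez et al. (2021), whose model we use. Their Algorithm 2 gives the same answer for every $\theta$ in Example 1, so it is not correct. The proof of their Proposition 2 infers that a deviator wins almost surely from the fact that she leaves the punishing region with positive probability. This inference fails for the equilibria of Lemma 1. Their 2EXPTIME lower bound is unaffected, and we neither prove nor refute the matching upper bound. Stan et al. (2024) carry the cooperative part of the framework over to lossy channel games, where the loss probability is irrelevant to the objectives they solve.

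Brice, Henzinger and Thejaswini (2025; 2026) study terminal-reward games with optimistic and pessimistic players. A pessimist with rewards in $\{0,1\}$ has exactly the preferences used here. They prove that constrained equilibrium existence is NP-complete for turn-based games, and for concurrent stopping games with observed actions. Our sets of outstanding tasks are close to their sets of *anchored* players. Inspection games have terminal rewards, so Theorem 3 shows that their problem becomes $\exists\mathbb R$-hard, for two pessimists, when actions are unobserved and the stopping assumption is dropped. For players who maximise expected payoff, constrained existence is undecidable (Ummels and Wojtczak 2011).

**Verification of probabilistic systems.** Qualitative properties are known to depend on numerical values when part of the state is hidden. Examples are probabilistic Büchi automata (Baier, Größer and Bertrand 2012) and limit-sure winning in multiple-environment MDPs, where it matters which distributions coincide (Raskin and Sankur 2014; Chatterjee et al. 2025). Indistinguishable actions also play a central part in absorbing games with signals (Coulomb 2001). Example 1 rests on the same statistical idea, although its state is fully observed and its requirement is almost-sure.

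Semialgebraic regions and $\exists\mathbb R$-hardness arise in parametric MDPs through *quantitative* thresholds (Junges et al. 2021). The universality theorem of Datta (2003) concerns the set of totally mixed equilibria of one normal-form game, rather than the set of games that admit a given kind of equilibrium. Describing concurrent games by nested fixed points over real vectors, as in Lemma 6, follows de Alfaro and Majumdar (2004). To our knowledge, the parameter regions of qualitative equilibrium problems have not previously been studied.

**Future work.** For fixed formulae, a gap remains between $\exists\mathbb R$ and PSPACE. It would also be interesting to let players remember their own past actions. Example 1 is unaffected by this change, but the proofs of Theorems 2–4 use the fact that strategies depend on states alone.
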